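\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\MC}{\mathcal C}
\newcommand{\Mopt}{\mathcal M_{\mathrm{opt}}}
\newcommand{\vecone}{\mathbf 1}
\newcommand{\wmin}{w_{\min}}
\newcommand{\prob}[1]{\mathbb P\left(#1\right)}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Semidefinite programming on population clustering:\\ a short proof of the exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
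\maketitle

\begin{abstract}
Zhou (2024) studied a semidefinite relaxation of max-cut that splits $n$ observations from two sub-gaussian populations, and showed that its error is exponentially small in the signal-to-noise ratio. The populations may differ in size and covariance, and the dimension may far exceed $n$. We give a two-page proof of this theorem, with the same rate and the same order of failure probability. An identity for Gram vectors reduces the theorem to bounds on finitely many bilinear forms of one noise matrix, and a single tail estimate covers all of them. The only outside tools are Hoeffding's inequality, the classical Hanson--Wright inequality and a net of the sphere. Exact recovery is a special case of the same argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ individuals are genotyped at $p$ markers. Each individual comes from one of two populations, and no single marker says much about which. Population clustering asks for the two groups, often when $p$ is much larger than $n$. Zhou~\cite{Z24} showed that a semidefinite program (SDP) finds them with an error that is exponentially small in the signal-to-noise ratio (SNR). The purpose of this paper is to give a short proof of that result.

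The data form a matrix $X\in\R^{n\times p}$ with independent rows $X_1,\dots,X_n$. The indices are split into two unknown nonempty clusters $\MC_1,\MC_2$, with $\E X_i=\mu^{(g)}$ for $i\in\MC_g$. The membership vector $u\in\{-1,1\}^n$ equals $1$ on $\MC_1$ and $-1$ on $\MC_2$. Put
\[
w_g=\abs{\MC_g}/n,\qquad \wmin=\min(w_1,w_2),\qquad
\delta=\mu^{(1)}-\mu^{(2)},\qquad \Delta^2=p\gamma=\norm{\delta}_2^2 .
\]

\noindent{\bf The estimator.}
Let $E_n=\vecone_n\vecone_n^T$ be the all-ones matrix and let $\Pi=I_n-E_n/n$. The centered data matrix is $Y=\Pi X$, with rows $Y_1,\dots,Y_n$. Set
\[
A=YY^T-\lambda E_n,\qquad \lambda=\frac{1}{n(n-1)}\sum_{i\ne j}\ip{Y_i,Y_j}.
\]
The estimator $\widehat Z$ of $uu^T$ in~\cite{Z23,Z24} is any solution of the Goemans--Williamson~\cite{GW95} relaxation
\[
\text{(SDP1)}\qquad \text{maximize }\ \ip{A,Z}\quad\text{over}\quad
\Mopt=\{Z:\ Z\succeq0,\ \diag(Z)=I_n\}.
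\]

\subsection{Approach and contributions}

The proof uses one noise matrix,
\[
G=YY^T-\E\,YY^T,
\]
and has three steps.
\begin{enumerate}
\item Up to known signs, $uu^T-\widehat Z$ is a matrix of squared distances between unit vectors. We expand these distances about the centroid of the vectors. Optimality then becomes one linear inequality in $n$ bounded weights, whose sum is the error divided by $n$. The noise enters only through $\norm{G}_2$ and the signed row sums $u_i(Gu)_i$.
\item That inequality bounds the error by $4kn$ as soon as no $k$ signed row sums have a very negative average. We need this for just one value of $k$, fixed in advance. For $k=1$ the error is zero.
\item Both $\norm{G}_2$ and these averages are controlled by forms $x^TGy$ with $x,y$ deterministic. Each form is a quadratic polynomial in independent variables, so one tail bound suffices.
\end{enumerate}
The bias due to centering and to unequal variances is read off from an exact formula for the entries of $A-G$. No result of~\cite{Z23,Z24,Zcomb} is used.

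\subsection{Prior results}

A polynomial error rate for SDP1 was proved in~\cite{Z23} by the method of Gu\'edon and Vershynin~\cite{GV16}. The exponential rate was announced there, and it is the main theorem of~\cite{Z24} (Theorem~2.3).

The proof in~\cite{Z24} passes to an oracle SDP and bounds the supremum of $\ip{G,Z-uu^T}$ over feasible $Z$ in an $\ell_1$ ball of each radius. To do so it splits $G$ into linear and quadratic parts, and expands these against the projections onto $u$ and $\vecone_n$. It then bounds the resulting terms separately, using three families of order statistics at all $n$ scales and an operator norm theorem from~\cite{Z23}. The combined account~\cite{Zcomb} also rests on this local supremum and this operator norm theorem. We know of no other proof. Here the expansion is replaced by the identity~\eqref{eq:gram}, and all the concentration estimates by Lemma~\ref{lem:tail} and two union bounds.

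\subsection{Related work}

Exponential rates for clustering SDPs are due to Fei and Chen~\cite{FC19,FC18} and to Giraud and Verzelen~\cite{GV18}. Bounding the extreme row sums by a union bound over subsets is an idea from this line of work, also used in~\cite{Z24}.

The closest precedent for our first step is the primal--dual analysis of Fei and Chen~\cite{FC20}. Signed row sums form the diagonal of the usual dual certificate for exact recovery~\cite{HWX16,Ban18}. Fei and Chen saw that this certificate still controls the error when the relaxation is not tight, and inequality~\eqref{eq:key} below is a form of their idea. Guo, Fang and Lu~\cite{GFL26} develop it for block models with many communities, where they also use the boundedness of weights analogous to ours. J.~Chen and Yang~\cite{CY26} bound the error of the $k$-means SDP by individual margins, through a modified certificate. Gao and Zhang~\cite{GZ21} analyze a synchronization SDP through its Gram vectors. Our second step is a discrete counterpart of an observation of Chr\'etien, Cucuringu, Lecu\'e and Neirac~\cite{CCLN20}: by homogeneity, it is enough to localize at one radius.

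Several of these papers obtain sharp constants in the exponent, which we do not attempt. They do not cover the present theorem. The noise entries in~\cite{FC20,GFL26,GZ21} are independent up to symmetry, unlike those of $G$. The partial recovery theorem of~\cite{CY26} concerns the expected error of a different program under isotropic Gaussian noise. Our contribution is to arrange the ideas above so that dependence, anisotropy and imbalance cost only the two short computations in Lemmas~\ref{lem:signal} and~\ref{lem:tail}.

\noindent{\bf Organization.}
Section~\ref{sec:theory} states the model and the theorem. Section~\ref{sec:outline} derives the theorem from three lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:prelim} states the textbook facts that we use.

\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$. The norm $\norm{\cdot}_2$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. For matrices, $\norm{B}_1=\sum_{i,j}\abs{B_{ij}}$ and $\ip{B,B'}=\tr(B^TB')$. For $S\subset[n]$, the vector $u_S\in\R^n$ agrees with $u$ on $S$ and is zero elsewhere. For a random variable $\zeta$, $\norm{\zeta}_{\psi_2}=\inf\{t>0:\E\exp(\zeta^2/t^2)\le2\}$.

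\section{Theory}
\label{sec:theory}

The model and the SNR are those of~\cite{Z24}.

\begin{definition}[Data generative process]
\label{def:model}
Let $g(i)\in\{1,2\}$ be the cluster of $i$. We observe
\[
X_i=\mu^{(g(i))}+H_{g(i)}W_i,\qquad i\in[n],
\]
where $H_1,H_2\in\R^{p\times m}$ are deterministic and nonzero. The $nm$ coordinates of $W_1,\dots,W_n\in\R^m$ are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $C_0$.
\end{definition}

\noindent{\bf Signal-to-noise ratio.}
Population $g$ has covariance $H_gH_g^T$. Put $V_g=\tr(H_gH_g^T)$ and $\sigma^2=\max_g\norm{H_gH_g^T}_2$, and define
\begin{equation}
\label{eq:snr}
s^2=\min\left\{\frac{\Delta^2}{C_0^2\sigma^2},\ \frac{n\Delta^4}{p\,C_0^4\sigma^4}\right\}.
\end{equation}
Note that $n\Delta^4/p=np\gamma^2$.

\begin{theorem}
\label{thm:main}
There are absolute constants $C,c_0>0$ with the following property. Let $X$ be as in Definition~\ref{def:model}, and assume that
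\begin{equation}
\label{eq:hyp}
s^2\wmin^4\ge C\qquad\text{and}\qquad \abs{V_1-V_2}\le n\Delta^2\wmin^2/32 .
\end{equation}
Then, with probability at least $1-e^{-n}-4/n^2$, every solution $\widehat Z$ of SDP1 satisfies
\begin{equation}
\label{eq:main}
\norm{\widehat Z-uu^T}_1/n^2\le\exp(-c_0s^2\wmin^4).
\end{equation}
If moreover $2c_0s^2\wmin^4\ge\log n$, then $\widehat Z=uu^T$ on the same event.
\end{theorem}

\noindent{\bf Comparison with the original statement.}
Theorem~2.3 of~\cite{Z24} asserts~\eqref{eq:main} with probability at least $1-2e^{-c_1n}-c_2/n^2$. Its hypotheses include, for some $0<\xi\le\wmin^2/16$ and sufficiently large absolute constants $C',C''$,
\[
p\gamma\ge\frac{C'C_0^2\sigma^2}{\xi^2},\qquad
np\ge\frac{C''C_0^4\sigma^4}{\gamma^2\xi^2},\qquad
\abs{V_1-V_2}\le\frac{\xi np\gamma}{3}.
\]
The first two give $s^2\wmin^4\ge256\min(C',C'')$, and the third gives $\abs{V_1-V_2}\le n\Delta^2\wmin^2/48$. So they imply~\eqref{eq:hyp}, and Theorem~\ref{thm:main} contains the original statement. The further assumptions $\xi=\Omega(1/(n\wmin))$ and $m\ge p$ made there are not needed.

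As in~\cite[Corollary~2.4]{Z24}, the labels can be read from a leading eigenvector.

\begin{corollary}
\label{cor:labels}
On the event of Theorem~\ref{thm:main}, let $\widehat x$ be a unit leading eigenvector of $\widehat Z$, with its sign chosen so that $\ip{\widehat x,u}\ge0$. Then at most $2n\exp(-c_0s^2\wmin^4)$ indices $i$ have $u_i\widehat x_i\le0$.
\end{corollary}

\begin{proof}
Let $\varepsilon=\norm{\widehat Z-uu^T}_1/n^2$. Since $\abs{\widehat Z_{ij}}\le1$, we have $u^T\widehat Zu/n=n(1-\varepsilon)$. The eigenvalues of $\widehat Z$ are nonnegative and sum to $n$, so the largest lies in $[n(1-\varepsilon),n]$ and the others are at most $n\varepsilon$. Hence $n(1-\varepsilon)\le\ip{\widehat x,u}^2+n\varepsilon$, that is, $\norm{u-\ip{\widehat x,u}\widehat x}_2^2\le2n\varepsilon$. Each index with $u_i\widehat x_i\le0$ contributes at least $1$ to this squared norm.
\end{proof}

\section{Proof outline for Theorem~\ref{thm:main}}
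\label{sec:outline}

We state three lemmas and then deduce the theorem. The first is deterministic, and it is the only one that involves the SDP.

\begin{lemma}[Deterministic error bound]
\label{lem:det}
Let $A,G$ be any symmetric $n\times n$ matrices, and let $u\in\{-1,1\}^n$, $\theta>0$ and $k\in[n]$. Assume that
\begin{itemize}
\item[\rm(a)] $u_iu_j(A-G)_{ij}\ge2\theta$ for all $i\ne j$;
\item[\rm(b)] $\norm{G}_2\le n\theta$;
\item[\rm(c)] $u_S^TGu>-kn\theta$ for every $S\subset[n]$ with $\abs{S}=k$.
\end{itemize}
Then every $Z\in\Mopt$ with $\ip{A,Z}\ge\ip{A,uu^T}$ satisfies $\norm{Z-uu^T}_1\le4kn$. If $k=1$, then $Z=uu^T$.
\end{lemma}

The other two lemmas concern the matrices $A$ and $G$ of Section~\ref{sec:intro}, with $X$ as in Definition~\ref{def:model}. For these we take
\[
\theta=\Delta^2\wmin^2/8,
\]
so that the second condition in~\eqref{eq:hyp} reads $\abs{V_1-V_2}\le n\theta/4$.

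\begin{lemma}[Signal and bias]
\label{lem:signal}
If $n\ge3$ and $\abs{V_1-V_2}\le n\theta/4$, then {\rm(b)} implies {\rm(a)}.
\end{lemma}

\begin{lemma}[Tail bound]
\label{lem:tail}
There is an absolute constant $c>0$ such that, for all fixed unit vectors $x,y\in\R^n$ and all $0<t\le1$,
\[
\prob{\abs{x^TGy}\ge t\,n\Delta^2}\le4\exp(-c\,ns^2t^2).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $n\ge3$, since otherwise the probability bound is vacuous. With $c$ from Lemma~\ref{lem:tail}, put
\[
L=c\,s^2\wmin^4/256,\qquad k=\lceil ne^{-L}\rceil .
\]
Take $C=1280/c$. Then $L\ge5$, and so $1\le k\le n-1$. We check the conditions of Lemma~\ref{lem:det}.

\emph{Conditions (a) and (b).} If (b) fails, then $\abs{x^TGx}>n\theta/2$ for one of the at most $9^n$ unit vectors in Fact~\ref{fact:net}. By Lemma~\ref{lem:tail} with $t=\wmin^2/16$, this has probability at most $4\cdot9^ne^{-nL}\le e^{-n}$. When (b) holds, so does (a), by Lemma~\ref{lem:signal}.

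\emph{Condition (c).} Fix $S$ with $\abs S=k$. Apply Lemma~\ref{lem:tail} with $x=u_S/\sqrt k$, $y=u/\sqrt n$ and $t=(\wmin^2/8)\sqrt{k/n}$ to get
\[
\prob{\abs{u_S^TGu}\ge kn\theta}\le4e^{-4kL}.
\]
The number $N=\binom nk$ of such sets satisfies
\[
n\le N\le(en/k)^k\le e^{k(L+1)}\le e^{4kL/3}.
\]
So (c) fails with probability at most $N\cdot4N^{-3}\le4/n^2$.

Thus (a), (b) and (c) all hold with probability at least $1-e^{-n}-4/n^2$. Since $uu^T$ is feasible, Lemma~\ref{lem:det} then applies to every solution $\widehat Z$. If $L\ge\log n$, then $k=1$ and $\widehat Z=uu^T$. Otherwise $k\le2ne^{-L}$, and
\[
\norm{\widehat Z-uu^T}_1/n^2\le4k/n\le8e^{-L}\le e^{-L/2}.
\]
This proves the theorem with $c_0=c/512$. \qed

\section{Proof of key lemmas for Theorem~\ref{thm:main}}
\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:det}}

The matrix $(u_iu_jZ_{ij})$ is positive semidefinite with unit diagonal, so $u_iu_jZ_{ij}=\ip{f_i,f_j}$ for some unit vectors $f_1,\dots,f_n$. Let
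\[
h_i=f_i-\frac1n\sum_jf_j,\qquad a_i=\norm{h_i}_2^2\in[0,4].
\]
Then $(uu^T-Z)_{ij}=u_iu_jd_{ij}$, where
\begin{equation}
\label{eq:gram}
d_{ij}=1-\ip{f_i,f_j}=\tfrac12\norm{h_i-h_j}_2^2=\tfrac12(a_i+a_j)-\ip{h_i,h_j}.
\end{equation}
In particular $d_{ij}\ge0$ and $d_{ii}=0$. Since $\sum_ih_i=0$, summing~\eqref{eq:gram} gives
\begin{equation}
\label{eq:error}
\norm{Z-uu^T}_1=\sum_{i,j}d_{ij}=n\sum_ia_i .
\end{equation}
By (a) and~\eqref{eq:error}, $\ip{A-G,uu^T-Z}\ge2n\theta\sum_ia_i$. By~\eqref{eq:gram} and the symmetry of $G$,
\[
\ip{G,uu^T-Z}=\sum_ia_i\,u_i(Gu)_i-\sum_{i,j}G_{ij}\ip{u_ih_i,u_jh_j}.
\]
The last sum is at most $n\theta\sum_ia_i$, by (b) applied to each coordinate of the vectors $u_ih_i$. Adding the two estimates, we obtain
\begin{equation}
\label{eq:key}
0\ge\ip{A,uu^T-Z}\ge\sum_ia_ib_i,\qquad\text{where}\quad b_i=n\theta+u_i(Gu)_i .
\end{equation}

Condition (c) says that any $k$ of the numbers $b_i$ have a positive sum. Assume $Z\ne uu^T$, and let $\pi_i=ka_i/\sum_ja_j$, so that $\sum_i\pi_i=k$. We claim that some $\pi_i$ exceeds $1$. Suppose not. Let $S$ index the $k$ smallest $b_i$, and let $\beta=\max_{i\in S}b_i$. Then $(\pi_i-\vecone_{\{i\in S\}})(b_i-\beta)\ge0$ for every $i$. Summing over $i$ gives $\sum_i\pi_ib_i\ge\sum_{i\in S}b_i>0$, which contradicts~\eqref{eq:key}.

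The claim means that
\[
\sum_ja_j<k\max_ia_i .
\]
For $k=1$ this is impossible, so $Z=uu^T$. In general the right side is at most $4k$, and~\eqref{eq:error} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Let $v\in\R^n$ equal $w_2$ on $\MC_1$ and $-w_1$ on $\MC_2$. Centering the means gives
\begin{equation}
\label{eq:mean}
\E Y=v\delta^T,\qquad \norm{v}_2^2=nw_1w_2\le n/4 .
\end{equation}
Since the rows of $X$ are independent,
\[
\E\,YY^T=\Delta^2vv^T+\Pi\Gamma\Pi,\qquad \Gamma=\diag(V_{g(1)},\dots,V_{g(n)}).
\]
With $\bar V=w_1V_1+w_2V_2$, the matrix $\Pi\Gamma\Pi$ has off-diagonal entries $(\bar V-V_{g(i)}-V_{g(j)})/n$ and trace $(n-1)\bar V$. The rows of $Y$ sum to zero, so
\[
-n(n-1)\lambda=\tr(YY^T)=nw_1w_2\Delta^2+(n-1)\bar V+\tr G .
\]
Now $A-G=\E\,YY^T-\lambda E_n$. Hence, for $i\ne j$,
\[
(A-G)_{ij}=\Delta^2\Big(v_iv_j+\frac{w_1w_2}{n-1}\Big)
+\frac{2\bar V-V_{g(i)}-V_{g(j)}}{n}+\frac{\tr G}{n(n-1)} .
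\]
Multiply by $u_iu_j$. The first term becomes at least $\Delta^2\wmin^2$ within a cluster, and it becomes $\Delta^2w_1w_2\frac{n-2}{n-1}$ across clusters. In both cases it is at least $\Delta^2\wmin^2/2=4\theta$. The second term has absolute value at most $2\abs{V_1-V_2}/n\le\theta/2$. By (b), the third has absolute value at most $\norm{G}_2/(n-1)\le3\theta/2$. The total is therefore at least $2\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Stack $W_1,\dots,W_n$ into one vector $W\in\R^{nm}$. For a unit vector $x\in\R^n$, define the linear map
\[
T_x:\R^{nm}\to\R^p,\qquad T_x(z_1,\dots,z_n)=\sum_i(\Pi x)_i\,H_{g(i)}z_i .
\]
By the Cauchy--Schwarz inequality, $\norm{T_x}_2\le\sigma\norm{\Pi x}_2\le\sigma$. By~\eqref{eq:mean}, $Y^Tx=\ip{v,x}\delta+T_xW$. Expanding $\ip{Y^Tx,Y^Ty}$ and subtracting its mean gives
\[
x^TGy=\ip{\ell,W}+\big(W^TQW-\E\,W^TQW\big),
\]
where $\ell=\ip{v,x}T_y^T\delta+\ip{v,y}T_x^T\delta$ and $Q=T_x^TT_y$. Since $\norm v_2\le\sqrt n/2$ and $Q$ has rank at most $p$,
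\[
\norm{\ell}_2\le\sigma\Delta\sqrt n,\qquad \norm{Q}_2\le\sigma^2,\qquad \norm{Q}_F^2\le p\,\sigma^4 .
\]
Apply Fact~\ref{fact:conc} to each of the two terms with $r=tn\Delta^2/2$. The three ratios in the exponents are at least
\[
\frac{nt^2}{4}\cdot\frac{\Delta^2}{C_0^2\sigma^2},\qquad
\frac{nt^2}{4}\cdot\frac{n\Delta^4}{p\,C_0^4\sigma^4},\qquad
\frac{nt}{2}\cdot\frac{\Delta^2}{C_0^2\sigma^2},
\]
respectively. By~\eqref{eq:snr} and $t\le1$, each is at least $ns^2t^2/4$. The lemma follows with $c=c'/4$. \qed

\section{Conclusion}
\label{sec:conclusion}

The exponential rate for SDP1 comes from one comparison. A given set of $k$ observations has a very negative average signed row sum with probability at most $\exp(-\Omega(ks^2\wmin^4))$, and there are at most $(en/k)^k$ such sets. The probability wins once $\log(en/k)$ is a small multiple of $s^2\wmin^4$. Lemma~\ref{lem:det} turns this into an error of order $k/n$, and into exact recovery when $k=1$.

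\appendix

\section{Preliminary results}
\label{app:prelim}

These are the only results that we use without proof.

\begin{fact}[Hoeffding and Hanson--Wright inequalities]
\label{fact:conc}
There is an absolute constant $c'>0$ with the following property. Let $W\in\R^d$ have independent mean-zero coordinates with $\psi_2$-norm at most $C_0$. Then, for all $\ell\in\R^d$, $Q\in\R^{d\times d}$ and $r>0$,
\begin{align*}
\prob{\abs{\ip{\ell,W}}\ge r}&\le2\exp\left(-\frac{c'r^2}{C_0^2\norm{\ell}_2^2}\right),\\
\prob{\abs{W^TQW-\E\,W^TQW}\ge r}&\le
2\exp\left(-c'\min\left\{\frac{r^2}{C_0^4\norm{Q}_F^2},\ \frac{r}{C_0^2\norm{Q}_2}\right\}\right).
\end{align*}
A ratio with zero denominator is read as $+\infty$.
\end{fact}

See~\cite[Theorems~2.6.3 and~6.2.1]{Ver18} and~\cite[Theorem~1.1]{RV13}.

\begin{fact}[Nets]
\label{fact:net}
There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\R^n$ such that every symmetric $B\in\R^{n\times n}$ satisfies $\norm{B}_2\le2\max_{x\in\mathcal N}\abs{x^TBx}$.
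\end{fact}

This is~\cite[Lemmas~5.2 and~5.4]{Ver12} for a $1/4$-net of the sphere.

\end{document}
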